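# Unbiased Filtering at Optimal Cost using Particle Independent Metropolis–Hastings

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of all $T$ filtering expectations of a state-space model whose transitions can be simulated but not evaluated. Under strong mixing, a particle filter does this at a cost of order $T$, but it is biased. Coupled Particle Independent Metropolis–Hastings (PIMH) removes the bias at a cost of order $T^2$. We show that the smallest expected cost of unbiased estimators with bounded variance is of order $T(\log^*T)^2$, where $\log^*$ is the iterated logarithm. The upper bound is attained by running coupled PIMH on windows whose lengths form a tower of exponentials. The lower bound applies to every adaptive algorithm that is valid for all strongly mixing, time-inhomogeneous models. We also determine the optimal cost, up to constants, for every smaller target variance.

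## 1 Introduction

### 1.1 State-space models, problem statement and review

Let $(X_t)_{t\le T}$ be a latent Markov chain on $\mathsf X$ with transition densities $f_t(\cdot|x)$, where $f_1(\cdot|x)=\mu$ is the initial density. The observations $y_{1:T}$ are fixed, and $g_t(x)$ denotes the density of $y_t$ given $X_t=x$. For a test function $|h|\le1$, we want to estimate
$$\pi_t(h):=\mathbb E[h(X_t)\mid y_{1:t}],\qquad t=1,\dots,T.$$

The transitions are available only through a simulator. A *call at time $t$* submits a state $x$ and receives a new draw from $f_t(\cdot|x)$. An *algorithm* knows $T$, $h$ and the functions $g_t$, and may use its own randomness. It makes calls adaptively, at arbitrary states and in any order of time. It stops almost surely and returns $H_1,\dots,H_T$. Its cost $\mathcal C$ is the number of calls.

Middleton, Deligiannidis, Doucet and Jacob [13, Section 2.4] observed that their coupling of PIMH chains gives unbiased estimators of all the $\pi_t(h)$ in this setting, since one particle filter (PF) supplies a proposal for $T$ pairs of chains at once. Their tuning takes a number of particles proportional to $T$, so the cost is of order at least $T^2$. For mixing models, a single PF reaches mean squared error $v$ at every time with $O(T/v)$ calls. How much of this gap is due to unbiasedness itself?

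To state the answer, let $\exp^{\circ j}$ be the $j$-fold iterate of the exponential and put
$$\lambda(T,n):=\min\{j\ge0:\exp^{\circ j}(n)\ge T\},\qquad \log^*T:=\lambda(T,1).$$
We prove that the optimal expected cost of unbiased estimators with variance at most $v\le1$ is of order
$$\frac Tv\,\{1+\lambda(T,1/v)\}^2. \tag{1}$$
Unbiasedness therefore costs only a constant factor when, for instance, $v\le1/\log\log T$. For fixed $v$ the factor is unbounded in $T$.

Coupled PIMH builds on [1, 5, 8], and its efficiency for a single target with independent importance weights is studied in [3]. Other unbiased smoothers couple conditional PFs [7, 10, 11]. The best guarantee among these is a cost of order $T\log T$ [10], which concerns one smoothing distribution and requires evaluating $f_t$. The unbiased filter of [9] randomizes the number of particles, but its guarantees do not give finite variance and finite expected cost together. Lower bounds are available for weighted ensemble methods [17] and for approximate sampling by particle methods [6]. We know of no earlier superlinear lower bound for unbiased filtering.

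Section 2 gives the algorithm and Section 3 the lower bound. Longer proofs are in the appendices.

### 1.2 Particle methods

We work under the usual strong mixing condition.

**Assumption 1.** The $f_t$ are densities with respect to a probability measure $\nu$, and $B^{-1}\le f_t(x'|x)\le B$ and $B^{-1}\le g_t(x)\le B$ for all $t,x,x'$.

Throughout, $C\ge1$ denotes a constant that depends only on $B$ and may change between lines. We use the bootstrap PF with $N$ particles and multinomial resampling. It makes $N$ calls at each time and returns estimates $p_N(y_{1:t})$ of the likelihood $p(y_{1:t})$ and $\pi_t^N(h)$ of $\pi_t(h)$. The following facts are standard.

**Proposition 2** [2, Sections 4.3 and 7.4]. *Under Assumption 1:*

(a) $\mathbb E|\pi_t^N(h)-\pi_t(h)|^4\le C/N^2$ *for all $t$ and $N$.*

(b) *If $\pi_t'$ is the filter of the model restarted at time $s\le t$ from any distribution, then $|\pi_t'(h)-\pi_t(h)|\le2\rho^{t-s}$, where $\rho=1-B^{-2}$.*

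### 1.3 Coupled PIMH

Consider independent PFs over a horizon $S$, indexed by $j\ge0$. Write $p_t^j$ and $R_t^j$ for the values of $p_N(y_{1:t})$ and $\pi_t^N(h)$ returned by PF $j$. Algorithm 1 computes the Rao-Blackwellised estimator $\bar H_{0:0}$ of [13] for every $t\le S$. We use the same uniform variable for all $t$, which does not change the law of any single estimator.

> **Algorithm 1: Coupled PIMH for all filtering distributions**
>
> 1. Run PF $0$.
> 2. For $j=1,2,\dots$, run PF $j$ and draw $u_j\sim\mathcal U[0,1]$. Stop at $\tau^*=\max_{t\le S}\tau_t$, where $\tau_t=\min\{j\ge1:u_j\le p_t^j/p_t^0\}$.
> 3. For each $t$, set $I_t(1)=1$. For $1<j<\tau_t$, set $I_t(j)=j$ if $u_j\le p_t^j/p_t^{I_t(j-1)}$, and $I_t(j)=I_t(j-1)$ otherwise.
> 4. Return $U_t=R_t^0+\sum_{j=1}^{\tau_t-1}\big(R_t^0-R_t^{I_t(j)}\big)$ for $t\le S$.

If the $g_t$ are positive and bounded, then $\mathbb E[U_t]=\pi_t(h)$, and $\mathbb V[U_t]$ and $\mathbb E[\tau_t]$ are finite [13, Section 2.3 and Appendix A.1].

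## 2 Methodology

### 2.1 Simultaneous meeting

Algorithm 1 waits for $S$ pairs of chains to meet. With shared uniforms, the expected wait is bounded in $S$.

**Proposition 3.** *Under Assumption 1, if $S\le2N$, then $\mathbb E[(\tau^*)^6]\le C$ and $\mathbb V[U_t]\le C/N$ for all $t\le S$. In particular, the expected cost of Algorithm 1 is at most $CNS$.*

The proof is in Appendix A.

### 2.2 Coupled PIMH on windows

Fix a state $x_*$ and an integer $L\ge1$. For $j\ge0$, window $j$ consists of the times $t\le T$ in $(jL,(j+2)L]$. On each window, run Algorithm 1 with $N=L$ for the model restarted from $f_{jL+1}(\cdot|x_*)$. Read the estimate at time $t$ from window $0$ if $t\le2L$, and from window $j\ge1$ if $(j+1)L<t\le(j+2)L$. Call the resulting vector $U^L=(U_t^L)_{t\le T}$.

Each time belongs to at most two windows. Propositions 2(b) and 3 therefore give
$$\mathbb E[\text{cost of }U^L]\le CLT,\qquad \mathbb V[U_t^L]\le C/L,\qquad |\mathbb E[U_t^L]-\pi_t(h)|\le2\rho^L. \tag{2}$$
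If $L\ge T$, only window $0$ is used and the bias is zero.

Coupled PIMH has removed the particle bias, so the remaining bias is exponentially small in $L$. An average of copies of $U^L$ can thus serve as a control variate for an estimator on a far longer window. Algorithm 2 places these differences in a randomized telescoping sum of the kind introduced in [12, 14].

> **Algorithm 2: Unbiased filter with budget parameter $n\ge1$**
>
> 1. Set $L_0=\max(100,\lceil n\rceil)$. While $L_{k-1}<T$, set $L_k=\min\big(T,\lceil\exp\sqrt{L_{k-1}}\,\rceil\big)$. Let $K$ be the last index.
> 2. Compute $U^{L_0}$.
> 3. Independently for $k=1,\dots,K$, draw $\xi_k\sim\mathrm{Bernoulli}(\alpha_k)$ with $\alpha_k=L_0/(KL_k)$. If $\xi_k=1$, compute $\Delta_k$, defined as one copy of $U^{L_k}$ minus the average of $\lceil L_k/L_{k-1}\rceil$ copies of $U^{L_{k-1}}$. All copies are new and independent.
> 4. Return $H=U^{L_0}+\sum_{k=1}^K\xi_k\Delta_k/\alpha_k$.

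### 2.3 Validity and cost

**Proposition 4.** *If the $g_t$ are positive and bounded, Algorithm 2 satisfies $\mathbb E[H_t]=\pi_t(h)$ for all $t\le T$. Under Assumption 1,*
$$\mathbb E[\mathcal C]\le CnT,\qquad \max_{t\le T}\mathbb V[H_t]\le C\,\frac{\{1+\lambda(T,n)\}^2}{n}.$$

*Proof.* The expectations telescope to $\mathbb E[U_t^{L_K}]$, which equals $\pi_t(h)$ because $L_K\ge T$. By (2),
$$\mathbb E[\Delta_{k,t}^2]\le C/L_k+16\rho^{2L_{k-1}}\le C/L_k,$$
since $(1+\exp\sqrt L)\rho^{2L}$ is bounded in $L$. Independence gives
$$\mathbb V[H_t]\le\frac C{L_0}+\sum_{k=1}^K\frac C{\alpha_kL_k}\le\frac{C(1+K^2)}{L_0}.$$
Computing $\Delta_k$ costs at most $CL_kT$ on average, so
$$\mathbb E[\mathcal C]\le CT\Big(L_0+\sum_k\alpha_kL_k\Big)\le CnT.$$
Finally, $\exp(\sqrt x/2)\ge x$ for $x\ge100$. Two steps of the recursion therefore take $L$ to at least $\min(T,e^L)$, and $K\le2\lambda(T,n)$. ∎

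The algorithm does not need to know $B$, and its other work is proportional to the number of calls. It can be run online: $H_t$ involves only $y_{1:t}$, and each PF can be launched from the start of its window when it is first needed. If $T$ is unknown, one can use horizon $2^j$ for $2^{j-1}<t\le2^j$.

## 3 Analysis

### 3.1 A lower bound for all algorithms

Let $\mathsf X=[0,1)$, let $\nu$ be Lebesgue measure, and let $h=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. Fix $B\ge1.01$. Call an algorithm *$v$-valid* if, for every model satisfying Assumption 1 and every $t\le T$,
$$\mathbb E[H_t]=\pi_t(h),\qquad \mathbb V[H_t]\le v.$$

**Proposition 5.** *Suppose that a $v$-valid algorithm has $\mathbb E[\mathcal C]\le nT$ for every such model. Then $nv\ge1/4$. If moreover $n\ge1$, then*
$$nv\ge\frac{\{1+\lambda(T,n)\}^2}{3600}.$$

The proof is in Appendix B. We describe its mechanism here.

The model contains hidden signs, each of which has an effect of size $\delta$ on $\ell$ successive steps. Conditioning on the observations shifts the mean of a sign by an amount proportional to $\delta\ell$. With $m$ calls per step, an algorithm can only shift it by about $\delta\sqrt{m\ell}$. When $\ell$ is much larger than $m$, the long paths that the algorithm builds are therefore atypical of the posterior.

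The model also has a small parameter that affects $h(X_t)$ along typical paths and has almost no effect along these atypical ones. An unbiased estimator must respond to this parameter. It cannot do so through runs with fewer than $m$ calls per step. Nor can it do so through runs with more than about $\exp^{\circ3}(m)$ calls per step, because these are too rare. The runs in between must then have a product of variance and cost bounded below.

There are $K$ disjoint ranges of this kind, with $K$ of order $\lambda(T,n)$, and one model can contain all of them. The Cauchy–Schwarz inequality then yields the factor $K^2$.

### 3.2 The optimal cost

**Theorem 6.** *Let $\mathcal C^*(T,v)$ be the infimum, over $v$-valid algorithms, of the worst-case expected cost. For all $T\ge1$ and $0<v\le1$, $\mathcal C^*(T,v)$ is within a factor $C$ of (1). In particular,*
$$\mathcal C^*(T,1)=\Theta\big(T(\log^*T)^2\big).$$

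*Proof.* For the upper bound, apply Proposition 4 with $n=C\{1+\lambda(T,1/v)\}^2/v$, noting that $\lambda(T,\cdot)$ is non-increasing.

For the lower bound, suppose the worst-case expected cost is $rT/v$. Proposition 5 gives $4r\ge1$, and then $1+\lambda(T,4r/v)\le60\sqrt{4r}$. Since $e^x\ge2x$,
$$1+\lambda(T,1/v)\le1+\lambda(T,4r/v)+\lceil\log_2(4r)\rceil\le62\sqrt{4r}.\qquad∎$$

## 4 Discussion

A PF has bounded cost per observation and bounded variance. Theorem 6 shows that no simulator-based algorithm can have these two properties and also be unbiased, uniformly over strongly mixing models. The obstruction is very mild, however, and coupled PIMH on windows attains the optimal rate. For $n\le100$ the window lengths are $100$, $22{,}027$ and more than $10^{64}$, so two corrections suffice for any realistic horizon.

Our guarantees concern expected cost and variance. The corrections in Algorithm 2 are rare and expensive, so normal approximations for averages of replicates may require many replicates.

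The lower bound is a worst case over models with rough, time-dependent transitions. It does not cover classes restricted to smooth or time-homogeneous transitions, or algorithms that can evaluate $f_t$.

## A Proof of Proposition 3

Let $\varphi_t(x)=\mathbb E[\prod_{s=t+1}^Sg_s(X_s)\mid X_t=x]$. Assumption 1 gives $\sup\varphi_t/\inf\varphi_t\le B^2$. For one PF, put $M_0=1$ and
$$M_t=\frac{p_N(y_{1:t})\,\pi_t^N(\varphi_t)}{p(y_{1:S})}.$$
Since $p(y_{1:S})=p(y_{1:t})\pi_t(\varphi_t)$,
$$B^{-2}M_t\le p_N(y_{1:t})/p(y_{1:t})\le B^2M_t. \tag{3}$$

Given the past, $M_t/M_{t-1}$ is the average of $g_t\varphi_t$ over the $N$ new particles, divided by its conditional mean. It is thus an average of $N$ conditionally independent variables with mean one and values in $[0,B^4]$. Hence $M$ is a martingale. The inequality $x^p\le e^{p(x-1)}$ and Hoeffding's lemma give, for $p\ge1$,
$$\mathbb E[M_S^p]\le\exp\{Sp^2B^8/(8N)\}\le\exp(p^2B^8/4).$$
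By Doob's inequality, $M^*=\max_{0\le t\le S}M_t$ satisfies $\mathbb E[(M^*)^6]\le C$.

Let $E=\{\min_tM_t\ge1/2\}$. Stopping $M$ when it first falls below $1/2$ gives $1\le1/2+\mathbb E[M_S\mathbf 1_E]$. Therefore $\mathbb P(E)\ge1/(4\mathbb E[M_S^2])\ge1/C$.

Now let $M^*$ refer to PF $0$. Suppose that $E$ occurs for PF $j$ and $u_j\le1/(2B^4M^*)$. Then (3) gives $u_j\le p_t^j/p_t^0$ for every $t$, so $\tau^*\le j$. Given PF $0$, the time $\tau^*$ is thus dominated by a geometric variable with mean at most $CM^*$. This proves $\mathbb E[(\tau^*)^6]\le C$.

Write $e_j=R_t^j-\pi_t(h)$. By Hölder's inequality and Proposition 2(a),
$$\|U_t-\pi_t(h)\|_2\le\|e_0\|_2+2\sum_{j\ge1}\mathbb P(\tau^*>j)^{1/4}\Big\|\max_{i\le j}|e_i|\Big\|_4\le\frac C{\sqrt N}\Big(1+\sum_{j\ge1}\frac{(j+1)^{1/4}}{j^{3/2}}\Big).$$
The series converges, which gives the variance bound. The cost is $(\tau^*+1)NS$. ∎

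## B Proof of Proposition 5

Let $N_t$ be the number of calls at time $t$. The symbols $K$ and $L_k$ are defined anew in this appendix.

### B.1 A first bound

Let $P$ be the law of the run when $f_s\equiv1$ and $g_s\equiv1$ for all $s$. Some $t$ has $\mathbb E[N_t]\le n$. Let $P'$ be the law when $f_t$ is replaced by $1+\theta h(x')$, for small $\theta>0$. This changes $\pi_t(h)$ from $0$ to $\theta$. By the chain rule,
$$\mathrm{KL}(P\|P')=-\tfrac12\log(1-\theta^2)\,\mathbb E[N_t]\le n\theta^2.$$
The Cauchy–Schwarz inequality and the bound $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$ give
$$\theta^2=\Big(\int H_t\,(dP'-dP)\Big)^2\le2(2v+\theta^2)\,n\theta^2.$$
Letting $\theta\to0$ yields $nv\ge1/4$.

Now let $n\ge1$ and $\lambda=\lambda(T,n)$. The first bound settles the case $\lambda\le7$. Otherwise put $K=\lfloor\lambda/4\rfloor-1\ge1$. Then $1+\lambda\le12K$, so it suffices to prove $nv\ge K^2/25$. We may assume $v\le K^2$.

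### B.2 The models

**Scales.** Set $m_1=\max(10^6,\lceil n\rceil,K)$. For $k=1,\dots,K$, write $m=m_k$ and define
$$\ell=m^{12},\quad\sigma=\ell^{-2},\quad\delta=\sigma^{2\ell+1},\quad J=\delta^{-2},\quad L=J\ell,$$
$$\varepsilon=L^{-2},\quad\kappa=\varepsilon^{2L}/m,\quad m_{k+1}=m^5/\kappa^2.$$
All these quantities depend on $k$. We omit this index when only one scale is involved.

We have $L=\ell^{8\ell+5}$ and $m_{k+1}=m^7L^{8L}$. Hence $\log L\le m^{13}$, $\log m_{k+1}\le L^2$ and $m_{k+1}\le\exp^{\circ3}(m)$. Also $m_1\le\exp^{\circ(K+3)}(n)$ and $4K+3<\lambda$. It follows that
$$2L_K\le m_{K+1}\le\exp^{\circ(4K+3)}(n)<T.$$

The state at time $s$ consists of bits $c_s,b_s^1,\dots,b_s^K\in\{\pm1\}$ and finitely many complex numbers, which we call registers. Given the registers, the bits are drawn independently with the means specified below.

Let $\Pi$ be the projection of $\mathbb C$ onto the closed unit disc; it is 1-Lipschitz. Each occurrence of $w$ denotes a new complex noise variable with density proportional to $e^{-|w|}$. Since $\mathbb E|w|=2$, we have $\mathbb P(x|w|>1/2)\le4x$ for $x>0$.

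**Sign registers.** At scale $k$, divide time into consecutive blocks of length $\ell$. If $s$ starts a block, draw a uniform sign $\zeta_s$ and set $Z_s=\sigma^2\zeta_s+\sigma w$. At other times set
$$Z_s=\sigma^2\Pi(Z_{s-1})+\sigma w.$$
If $s$ is the $r$-th time in its block, the bit $b_s^k$ has mean
$$\beta_s=\sigma^{2(\ell-r)+1}\operatorname{Re}\Pi(Z_s).$$
We take $g_s=\prod_k(1+b^k/m_k)$ at every time.

The posterior mean of the sign of a completed block is
$$a=\frac{G_+-G_-}{G_++G_-},\qquad G_\pm=\mathbb E\Big[\prod_{s\in\text{block}}(1+\beta_s/m)\,\Big|\,\zeta=\pm1\Big].$$

**Lemma 7.** *We have $a\ge\delta\ell/(5m)$.*

*Proof.* Use the same noise for both signs. Then $|\beta_s^+-\beta_s^-|\le2\delta$ always. If every noise variable in the block satisfies $\sigma|w|\le1/2$, then $\Pi$ acts as the identity and $\beta_s^+-\beta_s^-=2\delta$. This condition fails with probability at most $4/\ell$.

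Since $|\beta_s^\pm|\le\ell^{-2}$, any product of at most $\ell$ factors $1+\beta_s^\pm/m$ lies in $[1/2,2]$. Telescoping the difference of the two products gives
$$G_+-G_-\ge\frac{2\delta\ell}m\Big(\frac{1-4/\ell}2-\frac8\ell\Big)\ge\frac{4\delta\ell}{5m}.$$
Since $G_++G_-\le4$, the claim follows. ∎

**Parameter registers.** At scale $k$, put $\omega_s=\zeta_s/(Ja)$ if $s$ starts a block, and $\omega_s=0$ otherwise. For each $t\in(T/2,T]$ there is a parameter $\eta_t^k\in[-1,1]$ and a register $\Theta^{k,t}$. This register exists at times $s\in(t-L,t]$ and evolves by
$$\Theta_s^{k,t}=\varepsilon^2e^{\mathrm i\omega_s}\Pi(\Theta_{s-1}^{k,t})+\varepsilon w,$$
with $\eta_t^k$ in place of $\Pi(\Theta^{k,t}_{s-1})$ at the first time $s=t-L+1$. The bit $c_t$ has mean
$$\gamma_t=\sum_{k=1}^K\frac{\operatorname{Im}\Pi(\Theta_t^{k,t})}{m_k}$$
for $t>T/2$, and mean zero for $t\le T/2$. Write $\eta$ for the collection of all parameters.

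**Mixing.** As reference law at each time, take uniform bits and independent registers distributed as $\sigma w$ or $\varepsilon w$. Condition on the signs and the previous registers. The transition density with respect to the reference law is then a product. It has one factor in $[e^{-\sigma},e^\sigma]$ or $[e^{-\varepsilon},e^\varepsilon]$ for each register, and factors $1+b^k\beta^k$ and $1+c\gamma$ for the bits.

At most $L_k$ parameter registers of scale $k$ exist at one time, and
$$\sum_k(2\sigma_k+L_k\varepsilon_k+1/m_k)\le10^{-5}.$$
The transition density therefore lies in $[1/1.01,1.01]$, also after averaging over the signs. So does $g_s$. The transition depends on the previous state only through its registers.

**Sensitivity.** With signs and noise fixed, $\gamma_t$ is $\kappa$-Lipschitz in $\eta_t^k$. Put $D=\kappa^{-1}\partial\gamma_t/\partial\eta_t^k$, with $D=0$ where the derivative does not exist. Then $|D|\le1$. If all $L$ noise variables of $\Theta^{k,t}$ satisfy $\varepsilon|w|\le1/2$, the recursion is linear and
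$$D=\sin\Phi,\qquad\Phi:=\sum_{s\in(t-L,t]}\omega_s. \tag{4}$$
Let $\psi_t(\eta)$ be the filtering expectation of $c_t$.

**Lemma 8.** *For $t>T/2$, the function $\psi_t$ is Lipschitz in $\eta_t^k$, and $\partial\psi_t/\partial\eta_t^k\ge3\kappa/4$ almost everywhere.*

*Proof.* Let $\tilde{\mathbb E}$ denote expectation under the posterior law of the signs and noise given $y_{1:t}$, so that $\psi_t=\tilde{\mathbb E}[\gamma_t]$. This law is the prior reweighted by $\prod_k\prod_{s\le t}(1+\beta_s^k/m_k)$. It does not depend on $\eta$, and it leaves the noise of the parameter registers unchanged.

The weight factorizes over scales and blocks. The $J$ signs in $\Phi$ are therefore independent under the posterior, and all but possibly the last have mean $a$. By Lemma 7,
$$\tilde{\mathbb E}|\Phi-1|\le\frac{\sqrt J+2}{Ja}\le\frac{3\delta}a\le\frac{15m}\ell.$$
The condition for (4) fails with probability at most $4/L$. Hence
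$$\tilde{\mathbb E}[D]\ge\sin1-15m/\ell-8/L\ge3/4.\qquad∎$$

### B.3 Hiding the registers

We now prevent the algorithm from reading or forging registers. Random encodings are used for similar purposes in [15, 16].

Identify $[0,1)$ with $\{\pm1\}^{K+1}\times[0,1)$ through the leading binary digits, in such a way that $c=h(x)$. Call the last coordinate the *label*.

In the *labelled experiment*, the simulator keeps for each time a private table from labels to registers. A call at time $s>1$ looks up the label of its argument in the table for time $s-1$. If the label is absent, it is entered with registers drawn from the reference law; we call such an entry a *root*. The simulator then draws signs, noise and bits as in Section B.2. It stores the new registers under a new independent uniform label, and returns only the bits and this label. Calls at time $1$ need no lookup.

**Lemma 9.** *For every $\eta$, the algorithm stops almost surely in the labelled experiment, with $\mathbb E[\mathcal C]\le nT$, $\mathbb E[H_t]=\psi_t(\eta)$ and $\mathbb V[H_t]\le v$.*

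*Proof.* For each $s$, choose a measurable map $\Gamma_s$ that sends Lebesgue measure on $[0,1)$ to the reference law of the registers. Divide $[0,1)$ into $Q$ equal cells. Independently for each $s$, let $\Sigma_s$ permute the cells uniformly at random and rotate each cell by an independent uniform amount.

Interpret a label $y$ at time $s$ as the registers $\Gamma_s(\Sigma_s y)$, and substitute this into the transition densities of Section B.2. Each $\Sigma_s$ preserves Lebesgue measure. Every realization therefore gives a model satisfying Assumption 1, with the same $g_t$ and with $\pi_t(h)=\psi_t(\eta)$. The three properties hold for each realization, and hence after averaging over the $\Sigma_s$.

Fix $q$ and consider the first $q$ calls. In the labelled experiment, represent the registers of each table entry as $\Gamma_s(z)$. Here $z$ is uniform for a root, and is otherwise drawn jointly with the bits from the transition density composed with $\Gamma_s$. Almost surely, distinct entries of a table have distinct $y$ and distinct $z$.

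In the permuted model, reveal $\Sigma_s$ one pair of cells at a time. The image or preimage of a point in an unrevealed cell is uniform on the unrevealed cells. The two experiments can thus be coupled to agree unless, in the labelled experiment, two entries of one table have their $y$ or their $z$ in the same cell. The probability of this event tends to zero as $Q\to\infty$.

The law of the first $q$ steps therefore converges in total variation. Since $\mathbb P(\mathcal C>q)\le nT/q$ uniformly in $Q$, the limiting run stops almost surely, and the law of $(\mathcal C,H_t)$ converges in total variation. The cost and second moment bounds pass to the limit by Fatou's lemma. The mean passes to the limit by uniform integrability. ∎

From now on we work in the labelled experiment. The *record* of a run consists of the algorithm's randomness and all labels, roots, signs, noise variables and bits. The registers are functions of the record and $\eta$. The *parent* of a call is the call, if any, that produced the label of its argument.

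### B.4 Choice of a time

Give the parameters independent priors with density $\varrho(x)=\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. This density vanishes at $\pm1$, and $\int\varrho'^2/\varrho=10$. Write $\mathbb P_\eta$ for the law of the run given $\eta$, and $\mathbb P$ for the joint law.

Let $N_s(i)$ count the calls at time $s$ among the first $i$ calls, with $N_s(i)=0$ for $s\notin\{1,\dots,T\}$. Define the *load* around $t$ by
$$\Lambda_t(i)=\max_{r\ge0}\frac1{2r+1}\sum_{|s-t|\le r}N_s(i).$$
It is non-decreasing in $i$ and is known before call $i$ is answered. Let $\Lambda_t$ be its final value.

The Hardy–Littlewood maximal inequality on $\mathbb Z$ states that $\#\{t:\Lambda_t>x\}\le3\mathcal C/x$ for $x>0$. Hence
$$\sum_{t\le T}\Big(\frac{\mathbb E[N_t]}n+\sum_{k=1}^K\frac{m_{k+1}\,\mathbb P(\Lambda_t>m_{k+1})}{3Kn}\Big)\le2T.$$
The summand is therefore at most $4$ for some $t\in(T/2,T]$. Fix this $t$. Since $K,n\le m_k$, we have for every $k$
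$$\mathbb E[N_t]\le4n,\qquad\mathbb P(\Lambda_t>m_{k+1})\le12\kappa_k^2/m_k^3. \tag{5}$$

### B.5 Calls made at low load

Fix a scale $k$. For a call $i$ at time $t$, let $c_i$, $\gamma_i$ and $D_i$ be the bit, its mean and its sensitivity, computed along the ancestry of the call. The call is *complete* if it has an ancestor call at time $t-L+1$, and we then define $\Phi_i$ by (4). If it is not complete, then $D_i=0$.

Say that call $i$ is *light* if $\Lambda_t(i)\le m$. The light calls form an initial segment of the run of bounded length. At most $m$ of them are at time $t$, and at most $3Lm$ are at times within distance $L$ of $t$.

**Lemma 10.** *For every $\eta$,*
$$\mathbb E_\eta\Big[\sum_{i\text{ light, at time }t}D_i^2\Big]\le3m^{-3}.$$

*Proof.* Let $P$ be the law of the record stopped after the light calls. Let $E$ be the event that some complete light call at time $t$ has $|\Phi_i|>m^{-2}$.

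Define a second law $P^0$ by one change. The scale-$k$ signs at times in $(t-L,t]$ are still drawn and recorded, but all recursions use $+1$ in their place. Under $P^0$, these signs are independent of the algorithm's choices and of the ancestry. Lemma 7 gives $Ja^2\ge m^{22}/25$. Hoeffding's inequality and a union bound then give
$$P^0(E)\le2m\exp\{-Ja^2/(2m^4)\}\le\exp(-m^{18}/100).$$

For a given record, the change affects only the means of the bits $b^k$ and $c$, and only at times within distance $L$ of $t$. The mean of $b^k$ changes by at most $2\delta$. Each scale-$k$ parameter register changes by at most $2\varepsilon^2\le2\delta$, so the mean of $c$ also changes by at most $2\delta$.

For two signs with means $x,x'\in[-1/2,1/2]$, the relative entropy is at most $\frac43(x-x')^2$. The chain rule gives
$$\mathrm{KL}(P\|P^0)\le3Lm\cdot11\delta^2=33m^{13}.$$
By data processing, $\mathrm{KL}(P\|P^0)\ge P(E)\log\{1/P^0(E)\}-\log2$. Therefore $P(E)\le3400m^{-5}\le m^{-4}$.

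The probability that some light call draws a noise variable for $\Theta^{k,t}$ with $\varepsilon|w|>1/2$ is at most $3Lm\cdot4\varepsilon\le m^{-4}$. Ancestors of light calls are light. Outside these two events, (4) thus gives $|D_i|\le m^{-2}$ for every light call at time $t$. There are at most $m$ such calls and $|D_i|\le1$ always, which proves the claim. ∎

### B.6 Conclusion

Keep $k$ fixed. Write $\partial$ for $\partial/\partial\eta_t^k$, and put
$$\bar H=H_t-\psi_t(\eta),\qquad A=\{\Lambda_t\le m_{k+1}\},\qquad F(\eta)=\mathbb E_\eta[\bar H\mathbf 1_A].$$
Unbiasedness gives $F(\eta)=-\mathbb E_\eta[\bar H\mathbf 1_{A^c}]$, so
$$F(\eta)^2\le v\,\mathbb P_\eta(A^c). \tag{6}$$

The likelihood of the record depends on $\eta_t^k$ only through $\prod_i(1+c_i\gamma_i)$, where $i$ runs over the calls at time $t$. On $A$ this product has at most $m_{k+1}$ factors, each of which is Lipschitz in $\eta_t^k$ and lies in $[1/2,3/2]$. So $F$ is Lipschitz in $\eta_t^k$, and almost everywhere
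$$\partial F=\kappa\,\mathbb E_\eta[\bar H\mathbf 1_AS]-\partial\psi_t\cdot\mathbb P_\eta(A),$$
where
$$S=\sum_{i\text{ at time }t}D_iY_i,\qquad Y_i=\frac{c_i}{1+c_i\gamma_i}.$$

We integrate by parts against the prior, as in the van Trees inequality [4]. By (5), (6) and $v\le K^2\le m^2$,
$$|\mathbb E[\partial F]|=\Big|\mathbb E\Big[F\,\frac{\varrho'}{\varrho}(\eta_t^k)\Big]\Big|\le\sqrt{10v\,\mathbb P(A^c)}\le\kappa\sqrt{120/m}.$$
Combining this with Lemma 8 gives
$$\mathbb E[\bar H\mathbf 1_AS]\ge\tfrac34(1-12m^{-3})-\sqrt{120/m}. \tag{7}$$

On $A$ we have $S=S'+S''$. Here $S'$ sums over the light calls at time $t$, and $S''$ over the calls at time $t$ with $m_k<\Lambda_t(i)\le m_{k+1}$. Let $n_k$ be the expected number of the latter.

Given $\eta$ and everything drawn before $c_i$, the variable $Y_i$ has mean zero and variance at most $4/3$. Both $D_i$ and $\Lambda_t(i)$ are determined at that point, and each sum has a bounded number of terms. Orthogonality of martingale increments and Lemma 10 give
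$$\mathbb E[S'^2]\le4m^{-3},\qquad\mathbb E[S''^2]\le\tfrac43n_k.$$
In particular $|\mathbb E[\bar H\mathbf 1_AS']|\le2/\sqrt m$. Since $m\ge10^6$, (7) implies
$$\mathbb E[\bar H\mathbf 1_AS'']\ge1/2.$$

The sum $S''$ vanishes unless $\Lambda_t>m_k$. Put $v_k=\mathbb E[\bar H^2\,\mathbf 1\{m_k<\Lambda_t\le m_{k+1}\}]$. The Cauchy–Schwarz inequality gives
$$\tfrac12\le\sqrt{\tfrac43\,v_kn_k},\qquad k=1,\dots,K.$$

The ranges $(m_k,m_{k+1}]$ are disjoint, so $\sum_kv_k\le v$ and $\sum_kn_k\le\mathbb E[N_t]\le4n$. Summing over $k$ and applying Cauchy–Schwarz once more,
$$\frac K2\le\sqrt{\tfrac43\cdot v\cdot4n}.$$
Thus $nv\ge3K^2/64\ge K^2/25$, as required. ∎
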